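\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\Rbw}{\mathcal R_{\mathrm{bw}}}

\title{\bf A Short Proof of the Matching Bandwidth Rate\\
for Federated Probe-Logit Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sites that may not pool their records can still train a common language
model by sending quantized logits to a server that averages them. Dubey and
Huo showed that with $K$ sites, $V$ categories and $B$ bits per message, the
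Kullback--Leibler cost of dithered quantization has exact order
$K^{-1}2^{-2B/V}$. Their lower bound rests on a Taylor expansion whose
remainder is controlled through the largest of the $V$ errors. This paper
replaces the expansion by an identity: the losses caused by an error vector
and by its negative add up to the logarithm of an average of hyperbolic
cosines. Jensen's inequality then reduces both bounds to moments of one
scalar random variable. The proof gives the original constants under a weaker
hypothesis, identifies the leading coefficient uniformly in $V$, and applies
unchanged to unequal links.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of hospitals may want one language model that reflects all of their
records, although no record can be shared and the links between them are
slow. In \emph{federated distillation} each site sends only its predictions
on public inputs, and a server fits a model to their
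average~\citep{fedmd,feddf}. The predictions must be rounded before they are
sent, and the statistical question is what the rounding costs.

\emph{Federated Probe-Logit Distillation} (FPLD), introduced by
\citet{dh-a}, makes this question precise. Each of $K$ nodes encodes a vector
of $V$ logits in $B$ bits with a dithered scalar quantizer. The main theorem
of \citet{dh-b}, their Theorem~2 together with the upper bound that it
matches, says that the resulting Kullback--Leibler (KL) cost is
$\Theta(K^{-1}2^{-2B/V})$. We give a short proof of that theorem.

\paragraph{Earlier routes to the rate.}
The averaged error $\xi\in\mathbb R^V$ has coordinate variance
$\sigma^2\asymp K^{-1}2^{-2B/V}$. The difficulty is to pass from variance to
KL with constants free of $V$. \citet[Appendices~B.1--B.3]{dh-b} expand
log-sum-exp to second order and compute the trace of its Hessian. They bound
the remainder by a third-derivative estimate and a maximal inequality for
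$\E\|\xi\|_\infty^3$, and absorb it by assuming that $\sigma(\log V)^{3/2}$
is small. A second argument, for their Proposition~3, compares Hessians along
a segment. It needs a fine quantizer at every node, so it does not reach the
case of their Theorem~2 in which $\sigma$ is small only because $K$ is large.

The upper bound already has a direct treatment. The ``codec certificate'' in
the revised version of \citet{dh-a} bounds the cost by $\sigma^2/2$ through
an exponential moment, with no smallness assumption. We claim no novelty for
that inequality. For the lower bound at full strength we know of no earlier
proof other than the expansion.

\paragraph{The pairing identity.}
Let $p=\sm(\ell)$ and $\Psi(\xi)=\KL(p\,\|\,\sm(\ell+\xi))$. Then
\begin{equation}\label{eq:pair}
\Psi(\xi)+\Psi(-\xi)=\log\sum_{v,w}p_vp_w\cosh(\xi_v-\xi_w).
\end{equation}
Dither errors are symmetric, so the left side has twice the mean of
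$\Psi(\xi)$. Moving the logarithm inside the sum gives the lower bound, and
moving it outside the expectation gives the upper bound. Either way only two
coordinates appear at a time. No derivative of log-sum-exp and no maximum
over the vocabulary is needed.

The devices behind \eqref{eq:pair} are classical. Pairing $\xi$ with $-\xi$
is the antithetic coupling of \citet{hm}, and the double sum is the usual
symmetrization by an independent copy. Its quadratic term is the pairwise
formula for a variance, which \citet{dh-b} use in their Hessian comparison.
Estimates relating $\E\log\sum_vp_ve^{\xi_v}$ to the overlap $\sum_vp_v^2$
are also familiar from directed polymers~\citep{ch,csy}.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the matching rate
(Theorem~\ref{thm:main}).} The whole argument is Appendix~\ref{app:main},
which depends on no other result of this paper or of \citet{dh-a,dh-b}.
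\item \textbf{The two accompanying bounds (Theorem~\ref{thm:upper} and
Proposition~\ref{prop:scalar}).} The upper bound for the fitted student and
the KL lower bound for general scalar quantizers also have direct proofs that
avoid the softmax Hessian.
\item \textbf{Coarse codebooks and unequal links
(Corollaries~\ref{cor:coarse} and~\ref{cor:het}).} The rate holds with no
small-error condition, and the lower bound extends to per-node budgets.
\end{enumerate}

\paragraph{Scope.}
Theorems~\ref{thm:upper} and~\ref{thm:main} and
Proposition~\ref{prop:scalar} carry the numbers of their counterparts in
\citet{dh-b}. We do not revisit that paper's results on multi-round
refinement, closed-form water-filling or arbitrary encoders.

\section{Setup}\label{sec:setup}

\paragraph{Predictors and logits.}
There are $V\ge2$ tokens and finitely many contexts $x$. Logarithms are
natural. The models are $P_\theta(\cdot\mid x)=\sm(\ell_\theta(x))$ for
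$\theta\in\Theta\subset\mathbb R^d$, with logits centered to sum to zero and
bounded in absolute value by $L_\ell$. The target is
$P^\star=P_{\theta^\star}$. We write $\ell^\star(x)$ for its logits,
$p^\star(x)$ for its probability vector and $P_X^\star$ for its context law.

\paragraph{Nodes and probes.}
Node $i\in\{1,\dots,K\}$ computes an estimate $\hat\theta_i$ from $n$ private
observations. All nodes share $m$ probe contexts drawn independently from a
law $Q$.

\paragraph{Communication.}
A node spends $b=B/V\in\{1,2,\dots\}$ bits on each logit. The codebook has
$2^b$ equally spaced points from $-L_\ell$ to $L_\ell$, with step
$\Delta=2L_\ell/(2^b-1)$. The node adds an independent public dither, uniform
on $[-\Delta/2,\Delta/2]$, and sends the nearest codepoint. The server
subtracts the dither. The dithered input never leaves the rounding cells and
is uniform modulo $\Delta$. Hence, whatever the inputs, the reconstruction
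errors $\varepsilon_{i,v}$ are independent and uniform on
$[-\Delta/2,\Delta/2]$~\citep{schuchman,gs}.

\section{FPLD Protocol and Upper Bound}\label{sec:fpld}

The server averages the decoded vectors to obtain the \emph{teacher}
\[
R(\cdot\mid x)=\sm\Bigl(\frac1K\sum_i\ell_{\hat\theta_i}(x)+\xi\Bigr),
\qquad \xi:=\frac1K\sum_i\varepsilon_i,
\]
where the errors are those at context $x$. It then fits a \emph{student}
$\hat P=P_{\hat\theta}$ to $R$ on the probes. If there are several rounds,
these symbols refer to the last one. The coordinates of $\xi$ are
independent, identically distributed and symmetric, with variance
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\Delta^2}{12K}=\frac{C_q}{K}\,2^{-2B/V},
\qquad
C_q:=\frac{L_\ell^2}{3(1-2^{-b})^2}
\in\Bigl[\frac{L_\ell^2}{3},\frac{4L_\ell^2}{3}\Bigr].
\end{equation}
Appendix~\ref{app:assumptions} lists the seven standing assumptions.

\begin{theorem}[FPLD upper bound]\label{thm:upper}
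Suppose that Assumptions~\ref{A1}--\ref{A7} hold and that
$dK/n\le c_{\mathrm{stat}}$ for some constant $c_{\mathrm{stat}}$. Put
$C_L:=2(1+e^{2L_\ell})^2$. Averaging over data, probes, dithers and
$X\sim P_X^\star$,
\begin{align*}
\E\,\KL\bigl(P^\star(\cdot\mid X)\,\|\,\hat P(\cdot\mid X)\bigr)
\le\rho\,C_L\Bigl\{&\frac{4c\,d}{Kn}
+2C_{\mathrm{rad}}\sqrt{\frac{V\log V}{m}}
+\frac{4C_q}{K}\,2^{-2B/V}\\
&+12M_1^2\varepsilon_{\mathrm{opt}}+\varepsilon_{\mathrm{fit}}\Bigr\},
\end{align*}
where $c:=3M_1^2c_\Sigma/\lambda_{\min}(I(\theta^\star))
+c_{\mathrm{stat}}(3M_1^2c_b^2+\tfrac34M_2^2c_4)$.
\end{theorem}

\paragraph{Interpretation.}
This is Theorem~1 of \citet{dh-b} without its small-error condition and
without its cubic term. The dimension-free transfer constant is
$C_{\mathrm{dist}}=8\rho C_L$. Only the third term involves the bit budget,
and the next section isolates it. The proof is in Appendix~\ref{app:upper}.

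\section{Matching Lower Bound}\label{sec:lb}

The cost of quantization is measured with the other sources of error removed:
every node holds the true logits, and the server outputs the teacher.

\begin{definition}[Bandwidth contribution; \citealp{dh-b}]
With $X\sim P_X^\star$,
\[
\Rbw:=\E\,\KL\bigl(\sm(\ell^\star(X))\,\big\|\,\sm(\ell^\star(X)+\xi)\bigr).
\]
\end{definition}

This quantity does not involve $n$ or $m$. The target enters the bounds
through
\[
\gamma:=\E\bigl[1-\|p^\star(X)\|_2^2\bigr],
\]
the probability that two tokens drawn independently at the same random
context differ.

\begin{theorem}[Matching bounds for dithered FPLD]\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A5}, for all $K\ge1$ and $B\ge V$,
\begin{equation}\label{eq:main}
\frac\gamma2\,(\sigma^2-\sigma^4)
\;\le\;\Rbw\;\le\;
\frac12\log\bigl\{1+\gamma(e^{\sigma^2}-1)\bigr\}
\;\le\;\frac{\sigma^2}{2}.
\end{equation}
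In particular, if the non-degeneracy condition \textup{\textbf{(ND)}}
$\gamma\ge c_p>0$ holds and $\sigma^2\le1/2$, then
\begin{equation}\label{eq:rate}
\frac{c_pL_\ell^2}{12K}\,2^{-2B/V}\;\le\;\Rbw\;\le\;\frac{C_q}{2K}\,2^{-2B/V}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies Jensen's inequality to
\eqref{eq:pair}.

\paragraph{The original hypothesis.}
\citet{dh-b} prove the lower bound in \eqref{eq:rate} under
\[
\textbf{(SE$_{c_p}$)}\qquad C\sigma(\log V)^{3/2}\le c_p/4,
\]
where $C$ is the unspecified universal constant in their remainder estimate.
Since $c_p\le1-1/V\le(\log V)^{3/2}$, this condition forces
$\sigma\le1/(4C)$. Thus it implies $\sigma^2\le1/2$ once $C\ge3/8$, and
Appendix~\ref{app:constant} checks that their estimate cannot produce a
smaller $C$. Theorem~\ref{thm:main} therefore contains their theorem, with
the same constant and a hypothesis free of $V$ and $c_p$.

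\paragraph{General scalar quantizers.}
\citet{dh-b} also treat quantizers whose errors need not be symmetric. In
their \emph{scalar class}, node $i$ reconstructs coordinate $v$ in a set
$\mathcal C_{i,v}$ of at most $2^b$ points. These sets are determined by
public randomness independent of $X$. Given $X$, the errors
$\varepsilon_{i,v}$ are independent, have mean zero, and are bounded in
absolute value by $h=C_\Delta L_\ell2^{-b}$ for a constant $C_\Delta$.

\begin{proposition}[Scalar-class bounds]\label{prop:scalar}
Suppose that all sets $\mathcal C_1,\dots,\mathcal C_V$ of at most $2^b$
points satisfy
\[
\E\sum_vp_v^\star(X)\{1-p_v^\star(X)\}\,
\mathrm{dist}(\ell_v^\star(X),\mathcal C_v)^2\ge c_H2^{-2b}.
\tag*{\textup{\textbf{(QS-H)}}}
\]
Then every protocol in the scalar class with $h\le1/2$ satisfies
\[
\frac{c_H}{4K}\,2^{-2b}\le\Rbw\le\frac{C_\Delta^2L_\ell^2}{2K}\,2^{-2b}.
\]
\end{proposition}

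The lower bound is their Proposition~3(ii), which assumes $h\le(\log2)/4$.
The proof is in Appendix~\ref{app:scalar}.

\subsection{Removing the small-error condition}

For the dithered quantizer, smallness of $\sigma$ affects only the constant.

\begin{corollary}[Coarse codebooks]\label{cor:coarse}
Under Assumptions~\ref{A1} and~\ref{A5}, $\Rbw\ge\gamma s(1-s)/2$ for every
$s\in[0,\sigma^2]$. Hence, under \textup{\textbf{(ND)}}, for all $K\ge1$ and
$B\ge V$,
\[
\frac{c_p\min\{L_\ell^2,3/2\}}{12K}\,2^{-2B/V}
\le\Rbw\le\frac{2L_\ell^2}{3K}\,2^{-2B/V}.
\]
\end{corollary}

\section{Heterogeneous Bandwidth}\label{sec:het}

None of the proofs needs the nodes to share a step size. Let node $i$ use
$B_i$ bits, with $B_i/V$ a positive integer, and a cap $L_{\ell,i}$ that
bounds its logits. Both are common to all contexts and are chosen before the
dithers are drawn. Given these choices, each coordinate of $\xi$ has variance
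\[
\sigma_{\boldsymbol B}^2
=\frac1{K^2}\sum_{i=1}^K\frac{L_{\ell,i}^2}{3(2^{B_i/V}-1)^2}.
\]

\begin{corollary}[Unequal links]\label{cor:het}
For this channel, \eqref{eq:main} holds with $\sigma_{\boldsymbol B}$ in
place of $\sigma$, and Theorem~\ref{thm:upper} holds with
$\E\sigma_{\boldsymbol B}^2$ in place of $C_qK^{-1}2^{-2B/V}$. If
$\boldsymbol B^\star$ minimizes $\sigma_{\boldsymbol B}^2$ over a set of
feasible allocations, with minimum $s<1$, then
\[
\Rbw(\boldsymbol B^\star)\le\frac{1+s}{1-s}\,\Rbw(\boldsymbol B)
\qquad\text{for every feasible }\boldsymbol B.
\]
\end{corollary}

The student bound recovers Theorem~5 of \citet{dh-b}. Their ``finite-exact''
allocation minimizes $\sigma_{\boldsymbol B}^2$, so for small $s$ it is
nearly optimal for $\Rbw$ itself. Both corollaries are proved in
Appendix~\ref{app:cors}.

\section{Discussion}\label{sec:discuss}

For $\sigma^2\le1$ we have $e^{\sigma^2}-1\le\sigma^2+\sigma^4$, so
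\eqref{eq:main} gives
\begin{equation}\label{eq:ratio}
1-\sigma^2\le\frac{\Rbw}{\gamma\sigma^2/2}\le1+\sigma^2.
\end{equation}
The quadratic prediction $\gamma\sigma^2/2$ is thus accurate uniformly over
vocabularies and targets. With $L_\ell=2$ and $K=b=4$, for example,
$\sigma^2=1/675$ and the relative error is below $0.15\%$ for every $V$.
\citet{dh-b} observed this insensitivity to $V$ in simulations.

The pairing argument uses the symmetry that subtractive dither provides.
Proposition~\ref{prop:scalar} does without symmetry, at the price of a
resolution condition on each node.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\def\theHequation{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Assumption Block}\label{app:assumptions}

These are the assumptions of \citet{dh-b}, in the same order, with some
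unused clauses dropped. Theorem~\ref{thm:main} needs only
Assumption~\ref{A5} and the logit bound in Assumption~\ref{A1}.

\begin{assumption}[Model]\label{A1}
$\Theta$ is compact and convex, $\theta^\star\in\Theta$, and the Fisher
information $I(\theta^\star)$ is positive definite. Each map
$\theta\mapsto\ell_\theta(x)_v$ is $C^2$. On $\Theta$ its absolute value,
gradient norm and Hessian operator norm are at most $L_\ell$, $M_1$ and
$M_2$.
\end{assumption}

\begin{assumption}[Coverage]\label{A2}
$dP_X^\star/dQ\le\rho<\infty$.
\end{assumption}

\begin{assumption}[Data]\label{A3}
Every node samples from $P^\star$.
\end{assumption}

\begin{assumption}[Local optimization]\label{A4}
The estimate $\hat\theta_i$ and the local maximum-likelihood estimate
$\hat\theta_i^{\mathrm{MLE}}$ lie in $\Theta$, and
$\E\|\hat\theta_i-\hat\theta_i^{\mathrm{MLE}}\|_2^2
\le\varepsilon_{\mathrm{opt}}$.
\end{assumption}

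\begin{assumption}[Quantization]\label{A5}
Logits pass through the dithered channel of Section~\ref{sec:setup}, with
dithers independent of each other and of the inputs.
\end{assumption}

\begin{assumption}[Distillation]\label{A6}
For predictors $P$ and $P'$, let $D_Q(P,P')$ and $\hat D(P,P')$ be the
averages of $\KL(P(\cdot\mid x)\|P'(\cdot\mid x))$ under $Q$ and over the
probes. The teacher, regarded as a predictor on all contexts, belongs to a
class $\mathcal T$ for which
\[
\Gamma_m:=\sup_{R'\in\mathcal T,\ \theta\in\Theta}
|\hat D(R',P_\theta)-D_Q(R',P_\theta)|
\quad\text{satisfies}\quad
\E\Gamma_m\le C_{\mathrm{rad}}\sqrt{\frac{V\log V}{m}}.
\]
The student satisfies
$\hat D(R,\hat P)\le\inf_\theta\hat D(R,P_\theta)+\varepsilon_{\mathrm{fit}}$.
\end{assumption}

\begin{assumption}[Local-MLE moments]\label{A7}
The errors $u_i=\hat\theta_i^{\mathrm{MLE}}-\theta^\star$ are independent,
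with $\mathrm{Cov}(u_i)\preceq(c_\Sigma/n)I(\theta^\star)^{-1}$,
$\|\E u_i\|_2\le c_b/n$ and $\E\|u_i\|_2^4\le c_4(d/n)^2$.
\end{assumption}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1 (pairing).}
Write $p=p^\star(X)$ and $S(\eta)=\sum_vp_ve^{\eta_v}$. Since
$\sm(\ell^\star+\eta)_v=p_ve^{\eta_v}/S(\eta)$,
\begin{equation}\label{eq:psi}
\Psi(\eta):=\KL\bigl(p\,\|\,\sm(\ell^\star+\eta)\bigr)
=\log S(\eta)-p^\top\eta.
\end{equation}
Hence $\Psi(\xi)+\Psi(-\xi)=\log\sum_{v,w}p_vp_we^{\xi_v-\xi_w}$. Averaging
the terms $(v,w)$ and $(w,v)$ gives \eqref{eq:pair}.

\medskip\noindent
\emph{Step 2 (Jensen).}
Given $(X,\xi)$, draw tokens $Y$ and $Y'$ independently from $p$, and put
$W=\xi_Y-\xi_{Y'}$. The vector $\xi$ is symmetric and independent of $X$, so
\eqref{eq:pair} gives $2\Rbw=\E\log\E[\cosh W\mid X,\xi]$. Jensen's
inequality, for the inner expectation and for the outer one, yields
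\[
\E\log\cosh W\;\le\;2\Rbw\;\le\;\log\E\cosh W.
\]
If $Y=Y'$ then $W=0$. Conditionally on $Y\ne Y'$, an event of probability
$\gamma$, the variable $W$ has the law of $Z:=\xi_1-\xi_2$. Therefore
\begin{equation}\label{eq:sandwich}
\gamma\,\E\log\cosh Z\;\le\;2\Rbw\;\le\;\log(1-\gamma+\gamma\,\E\cosh Z).
\end{equation}

\medskip\noindent
\emph{Step 3 (moments of $Z$).}
A variable $U$ uniform on $[-a,a]$ has $\E U^2=a^2/3$, $\E U^4=a^4/5$ and
$\E e^{U}=\sum_ka^{2k}/(2k+1)!\le e^{a^2/6}$. Thus
\begin{equation}\label{eq:moments}
\E U^4\le3(\E U^2)^2,\qquad \log\E e^U\le\tfrac12\E U^2.
\end{equation}
Both inequalities pass to sums of independent centered uniforms, because
variances, fourth cumulants and log-moment generating functions add. The
variable $Z$ is such a sum, with $\E Z^2=2\sigma^2$. Hence
$\E Z^4\le12\sigma^4$ and $\E\cosh Z=\E e^Z\le e^{\sigma^2}$. Integrating
$(\log\cosh z)''=1-\tanh^2z\ge1-z^2$ twice gives
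$\log\cosh z\ge z^2/2-z^4/12$, so
\[
\E\log\cosh Z\ge\sigma^2-\sigma^4.
\]
Substituting in \eqref{eq:sandwich} and using $\gamma\le1$ proves
\eqref{eq:main}. If $\gamma\ge c_p$ and $\sigma^2\le1/2$, the lower bound is
at least $c_p\sigma^2/4$, and \eqref{eq:sigma} gives \eqref{eq:rate}. \qed

\subsection{The constant in the original small-error condition}
\label{app:constant}

This subsection only compares hypotheses. \citet[Appendix~B.2]{dh-b} obtain
their remainder bound $C\sigma^3(\log V)^{3/2}$ by combining two estimates
with universal constants,
\[
\bigl|\Psi(\eta)-\tfrac12\mathrm{Var}_{v\sim p}(\eta_v)\bigr|
\le C_1\|\eta\|_\infty^3,
\qquad
\E\|\xi\|_\infty^3\le C_2\,\sigma^3(\log V)^{3/2},
\]
so that $C\ge C_1C_2$. For $p=(1/4,3/4)$ and $\eta=(t,-t)$ with
$t\downarrow0$, the first left side is $t^3/8+O(t^4)$, so $C_1\ge1/8$. For
$K=1$ and $V=2$, the second left side is
$\frac25(\sqrt3\,\sigma)^3>2\sigma^3$, while $(\log2)^{3/2}<2/3$, so
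$C_2>3$. Hence $C\ge3/8$, and \textbf{(SE$_{c_p}$)} implies
$\sigma^2\le(4C)^{-2}\le4/9<1/2$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use Hoeffding's lemma~\citep{hoeffding}: if $|U|\le a$, then
$\log\E e^U\le\E U+a^2/2$. The Hellinger comparison and the oracle inequality
in Step~1 follow the approach of \citet{dh-b}. Step~3 is the usual
calculation for one-shot averaging~\citep{zdw}.

\medskip\noindent
\emph{Step 1 (student to teacher).}
At a given context let $p$, $q$ and $r$ be the probability vectors of the
target, the student and the teacher. The logit bound gives
$p_v/q_v\le e^{4L_\ell}$, and so
\[
\KL(p\|q)\le\sum_v\frac{(p_v-q_v)^2}{q_v}
\le(1+e^{2L_\ell})^2\,\|\sqrt p-\sqrt q\|_2^2.
\]
Also
$\KL(r\|p)=-2\sum_vr_v\log\sqrt{p_v/r_v}\ge\|\sqrt r-\sqrt p\|_2^2$, and
likewise with $q$ in place of $p$. Both KL comparisons follow from
$\log t\le t-1$. The triangle inequality through $\sqrt r$ now gives
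$\KL(p\|q)\le C_L\{\KL(r\|p)+\KL(r\|q)\}$. By Assumption~\ref{A6},
$D_Q(R,\hat P)\le D_Q(R,P^\star)+\varepsilon_{\mathrm{fit}}+2\Gamma_m$. With
Assumption~\ref{A2}, this yields
\begin{equation}\label{eq:transfer}
\E_{X\sim P_X^\star}\KL(P^\star\|\hat P)
\le\rho\,C_L\{2D_Q(R,P^\star)+\varepsilon_{\mathrm{fit}}+2\Gamma_m\}.
\end{equation}

\medskip\noindent
\emph{Step 2 (dither).}
Fix $x$, and put $\delta=K^{-1}\sum_i\ell_{\hat\theta_i}(x)-\ell^\star(x)$
and $\eta=\delta+\xi$. Then $r_v=p_ve^{\eta_v}/S(\eta)$. Two applications of
Jensen's inequality give
\[
\KL(r\|p)\le\log\sum_v\frac{r_v^2}{p_v}
=\log S(2\eta)-2\log S(\eta)
\le\log S(2\eta)-2p^\top\eta.
\]
Condition on everything fixed before the dithers. Then $\E\xi=0$, and
$\E e^{2\xi_v}\le e^{2\sigma^2}$ by \eqref{eq:moments}. By Jensen's
inequality and then Hoeffding's lemma,
\begin{equation}\label{eq:teacher}
\E_\xi\KL(r\|p)\le2\sigma^2+\log S(2\delta)-2p^\top\delta
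\le2\sigma^2+2\|\delta\|_\infty^2.
\end{equation}

\medskip\noindent
\emph{Step 3 (local estimation).}
Let $\bar u=K^{-1}\sum_iu_i$. The derivative bounds on the convex set
$\Theta$ give, for every $x$,
\[
\|\delta\|_\infty\le M_1\|\bar u\|_2+\frac{M_2}{2K}\sum_i\|u_i\|_2^2
+\frac{M_1}{K}\sum_i\|\hat\theta_i-\hat\theta_i^{\mathrm{MLE}}\|_2.
\]
Squaring and using Assumptions~\ref{A4} and~\ref{A7},
\begin{align*}
\E\|\delta\|_\infty^2
&\le3M_1^2\Bigl\{\frac{c_\Sigma\operatorname{tr}\{I(\theta^\star)^{-1}\}}{Kn}
+\frac{c_b^2}{n^2}\Bigr\}
+\frac34M_2^2c_4\frac{d^2}{n^2}+3M_1^2\varepsilon_{\mathrm{opt}}\\
&\le\frac{c\,d}{Kn}+3M_1^2\varepsilon_{\mathrm{opt}},
\end{align*}
because $n^{-2}\le d^2/n^2\le c_{\mathrm{stat}}\,d/(Kn)$. Insert this in
\eqref{eq:teacher}, average over $x\sim Q$, and take expectations in
\eqref{eq:transfer}. \qed

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

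Put $z_v=\xi_v-p^\top\xi$ and $s=\sum_vp_vz_v^2$. Then $|z_v|\le2h\le1$, so
$s\le1$. For $z\ge-1$ we have $e^z\ge1+z+z^2/2+z^3/6\ge1+z+z^2/3$. By
\eqref{eq:psi},
\[
\Psi(\xi)=\log\sum_vp_ve^{z_v}\ge\log(1+s/3)\ge\frac{s}{3+s}\ge\frac s4.
\]
The errors are conditionally independent and centered, so
\[
\E s=\frac1{K^2}\sum_i\E\sum_vp_v(1-p_v)\,\varepsilon_{i,v}^2.
\]
As in \citet{dh-b}, use
$|\varepsilon_{i,v}|\ge\mathrm{dist}(\ell_v^\star(X),\mathcal C_{i,v})$ and
apply \textbf{(QS-H)} conditionally on the public randomness. This gives
$\E s\ge c_HK^{-1}2^{-2b}$, which proves the lower bound. For the upper
bound, Jensen's inequality and Hoeffding's lemma for each
$\varepsilon_{i,v}/K$ give
$\E[\Psi(\xi)\mid X]\le\log\E[S(\xi)\mid X]\le h^2/(2K)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:coarse} and~\ref{cor:het}}
\label{app:cors}

Given $s\in[0,\sigma^2]$, choose $t\in[0,1]$ with $t^2\sigma^2=s$. Step~3 of
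Appendix~\ref{app:main}, applied to $tZ$, gives
\[
\E\log\cosh Z\ge\E\log\cosh(tZ)\ge s-s^2.
\]
By \eqref{eq:sandwich}, $\Rbw\ge\gamma s(1-s)/2$. The choice
$s=\min\{L_\ell^2/3,1/2\}K^{-1}2^{-2B/V}$ is at most $\min\{\sigma^2,1/2\}$
and gives the displayed lower bound of Corollary~\ref{cor:coarse}. Its upper
bound follows from \eqref{eq:sigma} and \eqref{eq:main}.

This argument, the proof of \eqref{eq:main} and the proof of
\eqref{eq:teacher} use only one property of the channel: the coordinates of
$\xi$ are independent copies of a sum of independent centered uniforms, with
a law that does not depend on the context. The channel of
Section~\ref{sec:het} has this property conditionally on everything fixed
before the dithers. This proves the first two claims of
Corollary~\ref{cor:het}. Finally, every feasible $\boldsymbol B$ has
$\sigma_{\boldsymbol B}^2\ge s$, so $\Rbw(\boldsymbol B)\ge\gamma s(1-s)/2$,
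whereas \eqref{eq:ratio} gives
$\Rbw(\boldsymbol B^\star)\le\gamma s(1+s)/2$. \qed

\end{document}
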